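# The Number of Neighbors Needed to Isolate $F$-Local Adversaries in Large Networks with Intermittent Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns multi-agent systems that respond to an attack by disconnecting from the malicious agents. We ask how many distinct neighbors an agent must be allowed to have so that an arbitrarily large, periodically switching network stays connected, in an integral sense, after an $F$-local set is isolated. The usual sufficient condition, $(F+1)$-robustness, forces maximum degree at least $2F$. We show that if at most a fixed fraction $\beta\in(0,1)$ of the agents is malicious, the least possible maximum degree is $F+(2+o(1))\ln F/\ln\ln F$ as $F\to\infty$. With no bound on this fraction, it is $F+\Theta(\ln F)$. Both are attained by schedules in which every agent uses one link at a time. The sharp constant comes from a new theorem on small subgraphs of large minimum degree in bounded-degree graphs.

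## I. Introduction

A team of mobile agents can defend itself by detecting compromised members and ceasing to communicate with them. This succeeds only if the remaining agents can still reach one another. Bahrami and Jafarnejadsani [1] develop such a defense for networks that are connected only on average over time. They show that this connectivity survives the isolation of an $F$-local set whenever the network is $(F+1)$-robust in an integral sense [1, Thm. III.7], and they point to sparse expanders as a way to limit communication.

We ask how sparse such a network can be. Every agent needs more than $F$ neighbors, since $F$ of them may be removed. The question is how many *spare* neighbors it needs.

**Related work.** Graph robustness was introduced for algorithms that discard extreme values [2]. It implies connectivity after the removal of an $F$-local set [3], and detection-based schemes [1], [4] rely on such connectivity. Sparsest maximally robust graphs are constructed in [5]. If the *total* number of removed agents is at most $F$, one spare neighbor suffices [6]. If links are removed instead of agents, random regular graphs tolerate the loss of about half the links at each vertex [7]. We know of no earlier determination of the degree needed under $F$-local removal.

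The obstructions in our problem are subgraphs of large minimum degree. Pairs of them with no edge in between are studied in [8]. Erdős, Faudree, Rousseau and Schelp asked how small a subgraph of minimum degree $s$ must exist in an $N$-vertex graph of average degree $d$ (see [9]). For fixed $s$, Janzer, Sudakov and Tomon [9] solved the average-degree version up to a power of $\ln d$, but passing to minimum degree loses a factor of two in $s$. Hunter, Janzer, Janzer and Sudakov [10] recently obtained minimum degree $s$, for even $s\ge4$, on $O_s(\max\{Nd^{-s/(s-2)}(\ln N)^{180},\ln N\})$ vertices. That bound exceeds $N$ when the degree is bounded and the network is large, which is the case needed here.

**Statement of contributions.** In Section III, we determine the number of spare neighbors asymptotically when the malicious fraction is bounded away from one and is not polynomially small in $F$. For an unrestricted fraction, we determine it up to a constant factor. The main tool is a minimum-degree theorem with a sharp constant and no loss in $N$. It concerns subgraphs on $Nd^{-1-o(1)}$ vertices of graphs whose maximum and average degrees are comparable.

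In Section IV, we show that asymptotically optimal schedules can also tolerate false alarms and jammed links, with a residual connectivity that does not depend on $N$.

## II. Problem Formulation

### A. Preliminaries

**Notation.** In a graph, $\deg_S(v)$ is the number of neighbors of $v$ in $S$, $e(S)$ is the number of edges inside $S$, and $e(S,S')$ is the number of edges between disjoint sets $S,S'$. A *$q$-random subset* contains each element independently with probability $q$. We write "w.h.p." for "with probability tending to one", and we set

$$h(x,b)=\frac{\ln x}{\ln\ln x+\ln(1/b)}.$$

**Communication topology.** The agents $\mathcal V=\{1,\dots,N\}$ communicate over simple undirected graphs $\mathcal G_{\sigma(t)}$ with Laplacians $\mathsf L_{\sigma(t)}$. The signal $\sigma$ is piecewise constant and $T$-periodic. The *overlay* $G$ consists of the links that are active for a positive time in each period. The *degree* of the network is the maximum degree of $G$.

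As in [1], the network is *$(\mu,T)$-PE connected*, where PE stands for persistence of excitation, if

$$\frac1T\int_t^{t+T}x^\top\mathsf L_{\sigma(\tau)}x\,\mathrm d\tau\ge\mu\|x\|^2\qquad\text{for all }x\perp\mathbf 1,\ t\ge0. \tag{1}$$

This holds for some $\mu>0$ exactly when $G$ is connected. The network is *$(r,T)$-robust* if, of any two disjoint nonempty sets of agents, one contains an agent with at least $r$ overlay neighbors outside that set.

### B. System dynamics

Cooperative agents follow the protocol of [1]:

$$\dot{\boldsymbol p}=\boldsymbol v,\qquad\dot{\boldsymbol v}=-\alpha\mathsf L_{\sigma(t)}\boldsymbol p-\gamma\boldsymbol v, \tag{2}$$

where $\alpha,\gamma>0$ and positions are measured from the formation offsets. Their objective is $\boldsymbol p_i-\boldsymbol p_j\to0$ and $\boldsymbol v_i\to0$.

### C. Adversary model

A set $\mathcal A\subsetneq\mathcal V$ of malicious agents is *$F$-local* if every agent outside $\mathcal A$ has at most $F$ overlay neighbors in $\mathcal A$. *Isolating* $\mathcal A$ deletes these agents and their links. We take detection as given and study the network that remains.

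### D. Problem statement

**Definition II.1 (Resilience to isolation).** Let $F\ge1$ and $0<\beta\le1$. A network is *$(F,\beta)$-resilient* if $G-\mathcal A$ is connected for every $F$-local set $\mathcal A$ with $|\mathcal A|\le\beta N$. We denote by $d^\star(F,\beta)$ the least $d$ for which there are arbitrarily large $(F,\beta)$-resilient networks of degree at most $d$.

Resilience says that (1) survives isolation, for some new $\mu>0$. If it fails, the cooperative agents split into groups that never communicate. The case $\beta=1$ is the $F$-local model of [1], and $\beta<1$ combines its local and total models. The problem is to determine $d^\star(F,\beta)$.

## III. Network Resilience and Degree Bounds

We first record the cost of certifying resilience through robustness or through $\mu$.

**Proposition III.1 (Cost of the standard certificates).**

1. An $(F+1,T)$-robust network with $N\ge2$ has degree at least $2F$.
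2. If a network is $(\mu,T)$-PE connected with $\mu>F$, isolating any $F$-local set leaves a $(\mu-F,T)$-PE connected network.
3. If arbitrarily large networks of degree at most $d$ have $\mu>F$, then $d\ge F+2\sqrt F+2$.

*Proof.* See Appendix A.

Statement 2 is a local form of Fiedler's vertex-deletion inequality [11], and it weakens the requirement $\mu>2F$ of [1]. Applied to static random regular graphs (Lemma G.1), it gives $d^\star(F,1)\le d$ for every integer $d>F+2\sqrt F+2$. For example, $d^\star(100,1)\le123$, while robustness needs degree $200$. For large $F$, the true number of spare neighbors is far below $\sqrt F$.

**Assumption 1.** The fraction $\beta=\beta(F)$ satisfies $0<\beta\le\beta_0$ for a constant $\beta_0<1$, and $\ln(1/\beta)=o(\ln F)$.

**Theorem III.2 (Sharp number of spare neighbors).** Under Assumption 1, as $F\to\infty$,

$$d^\star(F,\beta)=F+(2+o(1))\,\frac{\ln F}{\ln\ln F+\ln(1/\beta)}.$$

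*Proof.* See Appendix B.

Thus every fixed $\beta\in(0,1)$ requires $(2+o(1))\ln F/\ln\ln F$ spare neighbors. The order changes when almost all agents may be malicious.

**Theorem III.3 (Unrestricted $F$-local adversaries).** For all sufficiently large $F$,

$$F+0.4\ln F\le d^\star(F,1)\le F+19\ln F.$$

*Proof.* See Appendix C.

The attack behind Theorem III.2 is as follows. In a network of degree $F+k$, find a small group in which every member has $k$ neighbors inside the group, and compromise the agents surrounding it. The next result shows that such a group always exists.

**Theorem III.4 (Small subgraphs of large minimum degree).** Fix $0<\varepsilon<1/2$. Let $d\to\infty$, with $0<b\le1$ and $\ln(1/b)=o(\ln d)$. For sufficiently large $d$, every graph with $N\ge d^4$ vertices, maximum degree at most $d$, and at least $dN/4$ edges has a nonempty subgraph with at most $bN/d$ vertices and minimum degree at least $(2-3\varepsilon)h(d,b)$.

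*Proof.* See Appendix D.

**Remark III.4.1.** The constant $2$ is optimal by Lemma G.1. To reach it, we arrange vertex sets in a cycle so that most vertices have nearly $h$ neighbors in each of the two adjacent sets. Finding such a cycle by counting closed walks in an auxiliary graph of sets is an idea of Janzer [12], who used sets of bounded size. Our sets have size proportional to $N$, so they overlap. The main work is to show that deleting the overlaps does not start a cascade of deletions. For this we use the sampling method of Rudelson and Vershynin [13] and the disjointness argument of Erdős and Tetali [14].

## IV. Schedule Design and Resilient Cooperation

A detector may also cut links between cooperative agents, and a denial-of-service attack may block such links permanently. The following schedule allows for both.

**Theorem IV.1 (An asymptotically optimal schedule).** Let Assumption 1 hold, fix $\varepsilon>0$, and put $d=F+\lceil(2+\varepsilon)h(F,\beta)\rceil$. For sufficiently large $F$ and every even $N\ge N_0(F)$, there are $d$ edge-disjoint perfect matchings which, activated in turn for time $T/d$ each, have the following property.

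Remove at most $\beta N$ agents, together with any set of links between the remaining agents. Suppose that each remaining agent loses at most $F$ overlay links in total, of which at most $(1-\beta_0)F/4$ lead to remaining agents. Then the remaining network is $(1/(2d^2),T)$-PE connected.

*Proof.* See Appendix E.

**Corollary IV.2 (Resilient cooperation).** If $\gamma^2>2\alpha$, protocol (2) achieves its objective exponentially fast on each of these remaining networks.

*Proof.* See Appendix F.

## V. Conclusions

Surviving the isolation of an $F$-local set requires, for large $F$, at most about half the degree that robustness demands. When the malicious fraction is a constant below one, the number of spare neighbors is $(2+o(1))\ln F/\ln\ln F$. This is an asymptotic statement whose error term decays slowly, so it is not a design formula for small $F$. The sharp constant for $\beta=1$ remains open.

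## Appendix A: Proof of Proposition III.1

Stiebitz [15] proved that if $f$ is a nonnegative integer function with $\deg(v)\ge2f(v)+1$, the vertices can be split into two nonempty parts so that each $v$ has at least $f(v)$ neighbors in its own part. A robust overlay is connected, so we may take $f(v)=\lfloor(\deg(v)-1)/2\rfloor$. If all degrees are at most $2F-1$, every vertex then has at most $F$ neighbors in the other part. This contradicts robustness and proves statement 1.

For statement 2, let $x\perp\mathbf 1$ vanish on $\mathcal A$. At each instant, the links meeting $\mathcal A$ contribute at most $F\|x\|^2$ to $x^\top\mathsf L_{\sigma(t)}x$. Now integrate and use (1).

For statement 3, $\mu$ is at most the algebraic connectivity of $G$. For connected graphs of maximum degree at most $d$, this is at most $d-2\sqrt{d-1}+o(1)$ as $N\to\infty$ [16]. Hence $(\sqrt{d-1}-1)^2\ge F$. ∎

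## Appendix B: Proof of Theorem III.2

The upper bound follows from Theorem IV.1. For the lower bound, fix $0<\varepsilon<1/2$ and let $G$ have maximum degree at most $d=F+\lfloor(2-4\varepsilon)h(F,\beta)\rfloor$, with $F$ large and $N\ge d^4$.

If some vertex has at most $F$ neighbors, they form an $F$-local set that cuts it off. Otherwise $G$ has at least $dN/4$ edges. Theorem III.4 with $b=\beta/5$ then gives a nonempty set $S$, with $|S|\le\beta N/(5d)$, each of whose vertices has at most $F$ neighbors outside $S$.

Start with $\mathcal A$ equal to the set of outside neighbors of $S$. While some vertex outside $\mathcal A$ has more than $F$ neighbors in $\mathcal A$, add it to $\mathcal A$. No vertex of $S$ is ever added. The quantity $e(\mathcal A,\mathcal V\setminus\mathcal A)$ starts at no more than $d^2|S|$, and each addition lowers it by at least $2F-d\ge d/2$.

The final set is therefore $F$-local, with $|\mathcal A|\le3d|S|\le\beta N$ and $|\mathcal A\cup S|<N$. Its removal separates $S$ from the other cooperative agents. ∎

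## Appendix C: Proof of Theorem III.3

*Upper bound.* Let $d=F+\lfloor19\ln F\rfloor$. Choose a simple graph satisfying statements 3 and 4 of Lemma G.1, with $K=5\ln d$ and $r=18\ln d$. Condition (11) holds because $9\ln(6/5)>1$. If an $F$-local set disconnects this graph, statement 4 shows that the smallest remaining component has fewer than $KN/d$ vertices. Its minimum degree is at least $d-F\ge r$, contradicting statement 3.

*Lower bound.* Let $k=\lfloor0.4\ln F\rfloor$ and let $G$ have maximum degree at most $d=F+k$. As in Appendix B, we may assume that all degrees exceed $F$. Let $S$ be $q$-random with $q=0.9\ln F/F$, and let $S'$ consist of the vertices outside $S$ with no neighbor in $S$. Then

$$\mathbb E[e(S)-k|S|]\ge Nq(Fq/2-k),$$

$$\mathbb E[e(S')-k|S'|]\ge N\big(\tfrac F2(1-q)^{2d}-k(1-q)^F\big)\ge N\big(F^{-0.8+o(1)}-kF^{-0.9}\big).$$

For fixed large $F$, both bounds are positive multiples of $N$. Both variables have variance $O_F(N)$, since each vertex changes them by $O_F(1)$. So for large $N$ they can be made positive simultaneously.

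Repeatedly deleting vertices of degree at most $k$ now leaves nonempty subsets of $S$ and $S'$ of minimum degree greater than $k$. No edge joins them, and the complement of their union is $F$-local. ∎

## Appendix D: Proof of Theorem III.4

All asymptotic notation here refers to $d\to\infty$, uniformly in $N\ge d^4$ and in the graph. Put

$$\Lambda=\ln\ln d+\ln\tfrac1b,\quad h=\frac{\ln d}\Lambda,\quad j=\lfloor(1-\varepsilon)h\rfloor,\quad a=\frac b\Lambda,\quad\delta=\Big(\frac\varepsilon8\Big)^2.$$

Then $j\to\infty$, $j=o(\ln d)$, $a\to0$, $a=d^{-o(1)}$ and $\ln(j/a)=\Lambda+O(1)$. Thus $C^j=d^{o(1)}$ for every constant $C>0$. For integers $t=(1+o(1))j$,

$$(j/a)^t=d^{1-\varepsilon+o(1)},\qquad a^t/t!=d^{\varepsilon-1+o(1)}. \tag{3}$$

Suppose that the required subgraph does not exist. Deleting vertices of small degree one at a time shows that

$$e(S)\le2h|S|\qquad\text{whenever }|S|\le bN/d. \tag{4}$$

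### Step 1: A uniformly distributed bipartite subgraph

Choose a bipartition $V_1,V_2$ with at least $dN/8$ crossing edges. Both parts have at least $N/8$ vertices. Put $\kappa=h^{-1/2}$. Among $U\subseteq V_1$ and $W\subseteq V_2$ with $|U|,|W|\ge N/\sqrt d$, maximize $e(U,W)(|U||W|)^{\kappa-1}$. Write $E=e(U,W)$ and $\pi_0=E/(|U||W|)$. Comparison with $(V_1,V_2)$ gives

$$\pi_0\,(|U||W|/N^2)^\kappa\ge d/(8N).$$

Applying (4) to random subsets of $U$ and $W$, each of size $\lfloor bN/(2d)\rfloor$, gives $\pi_0\le9hd/(bN)$. Since $b/(72h)\ge\mathrm e^{-\Lambda}$, we obtain $|U||W|\ge N^2d^{-1/\sqrt h}$. Hence $|U|,|W|=Nd^{-o(1)}$ and $E=Nd^{1-o(1)}$.

Let $X\subseteq U$ and $Y\subseteq W$, and put $z=|X||Y|/(|U||W|)$. If either set has fewer than $N/\sqrt d$ vertices, then $e(X,Y)\le N\sqrt d=o(E)$. Otherwise, maximality gives $e(X,Y)\le z^{1-\kappa}E\le(z+\kappa)E$. So the excess $e(X,Y)-zE$ is always at most $o(E)$. The four excesses formed from $X$, $Y$ and their complements sum to zero, so each is $o(E)$ in absolute value.

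Comparing $W$ with $W\setminus\{w\}$ gives $\deg_U(w)\ge(1-\kappa)E/|W|$ for each $w\in W$. Delete edges until every $w\in W$ has degree exactly $D=\lceil(1-\kappa)E/|W|\rceil$. At most $\kappa E$ edges are lost.

From now on we work in this bipartite graph. Its density is $\pi=D/|U|\ge d/(9N)$, and the average degree in $U$ is $\bar D=\pi|W|$. We have $D,\bar D=d^{1-o(1)}$ and

$$\big|e(X,Y)-\pi|X||Y|\big|=o(D|W|)\qquad\text{for all }X\subseteq U,\ Y\subseteq W. \tag{5}$$

Let $c(v,v')$ be the number of common neighbors of $v$ and $v'$, allowing $v=v'$. Call $v,v'$ *close* if $c(v,v')\ge d^{\varepsilon/2}$. For fixed $v$, list the nonzero values as $c_1\ge c_2\ge\cdots$; there are at most $d^2$. Applying (4) to the neighbors of $v$ together with the first $i$ vertices of the list gives $ic_i\le2h(i+d)$. Therefore

$$\sum_{v'}c(v,v')^2\le d^{2+o(1)},\qquad\#\{v'\text{ close to }v\}\le d^{1-\varepsilon/2+o(1)}. \tag{6}$$

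### Step 2: A random pair of sets

Put $\rho=a/D$ and $m=\rho|U|=a/\pi$. Then $m=Nd^{-1+o(1)}$ and $m\le9aN/d$. Let $X\subseteq U$ be $\rho$-random.

A *star* $(w,J)$ consists of a center $w\in W$ and a set $J$ of $j$ of its neighbors, called leaves. It is *open* if $J\subseteq X$. Write the expected number of open stars as

$$|W|\binom Dj\rho^j=\Delta m.$$

Since $\binom Dj\rho^j=(1+o(1))a^j/j!$, (3) gives $\Delta=d^{\varepsilon+o(1)}$.

The expected number of ordered pairs of open stars with centers $w,w'$ and exactly $i$ common leaves is at most

$$\binom{c(w,w')}i\binom{D-i}{j-i}\binom D{j-i}\rho^{2j-i}\le\frac{\Delta m}{|W|}\binom ji\Big(\frac{c(w,w')}D\Big)^i\frac{a^{j-i}}{(j-i)!}.$$

Let $n_1$, $n_2$ and $n_c$ be the expected numbers of ordered pairs of open stars with exactly one common leaf, with at least two common leaves, and with close centers, respectively. Equal stars are included. Summing, and using (3), (6) and $\sum_{w'}c(w,w')\le Dd$, gives

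$$n_1\le\Delta^2m\,d^{o(1)},\qquad n_2\le\Delta m\,d^{o(1)},\qquad n_c\le\Delta m\,d^{\varepsilon/2+o(1)}. \tag{7}$$

*Select* each open star independently with probability $1/\Delta$. Discard a selected star if its center has more than $j$ neighbors in $X$ or is close to the center of another selected star. The expected number discarded is at most $am+n_c/\Delta^2=o(m)$.

Let $Y$ be the set of centers of the stars that remain. No two vertices of $Y$ are close. Each has exactly $j$ neighbors in $X$, namely the leaves of its star.

Let $\xi_u$ count the selected stars with leaf $u$. Then $\mathbb E[\xi_u\mid u\in X]=j\deg(u)/\bar D$. Given $u\in X$, two stars whose only common leaf is $u$ are selected independently. Hence

$$\sum_u\rho\operatorname{Var}(\xi_u\mid u\in X)\le jm+jn_2/\Delta^2\le2jm.$$

By (5), $\sum_u|\deg(u)-\bar D|=o(\bar D|U|)$. The Cauchy–Schwarz inequality and the bound on discarded stars now give

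$$\mathbb E\sum_{u\in X}|\deg_Y(u)-j|=o(jm).$$

The set $U_0=\{u\in U:\deg(u)\le2\bar D\}$ satisfies $\mathbb E|X\setminus U_0|=o(m)$. Also $j|Y|=\sum_{u\in X}\deg_Y(u)$, and $|X|$ is binomial with mean $m$.

Choose $\eta\to0$ sufficiently slowly and put $t=\lceil(1-\eta)j\rceil$. For subsets of $U$ and of $W$, respectively, define

$$P(X)=\{w\in W:\deg_X(w)\ge j\},\qquad P(Y)=\{u\in U_0:\deg_Y(u)\ge t\}.$$

By the Markov and Chebyshev inequalities, the following holds w.h.p.

**(G1)** Both $|X|$ and $|Y|$ lie in $[(1-\eta)m,(1+\eta)m]$. Moreover, $Y\subseteq P(X)$ and $|X\setminus P(Y)|\le\eta m$.

### Step 3: The sets $P(X)$ and $P(Y)$ are small

Clearly $\mathbb E|P(X)|\le\Delta m$. To bound $P(Y)$, fix $w_1,\dots,w_t\in W$, no two of them close. Let $C$ be the set of vertices adjacent to at least two of them, so that $|C|\le t^2d^{\varepsilon/2}$. Put $z=|X\cap C|$. Given $X\cap C$, the degrees $\deg_X(w_i)$ are independent, and

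$$\mathbb E\Big[\binom{\deg_X(w_i)}j\,\Big|\,X\cap C\Big]\le\sum_{l=0}^j\binom zl\frac{a^{j-l}}{(j-l)!}\le\frac{a^j}{j!}(1+j/a)^z.$$

By (3),

$$\mathbb E(1+j/a)^{tz}\le\exp\big(\rho|C|(1+j/a)^t\big)\le\exp\big(d^{-\varepsilon/2+o(1)}\big)\le2.$$

So the probability that all the $w_i$ are centers of selected stars is at most $2(a^j/(j!\Delta))^t\le2(2m/|W|)^t$. Sum over $u\in U_0$ and over such $t$-sets of neighbors of $u$. Since $\bar Dm/|W|=a$,

$$\mathbb E|P(Y)|\le2N(4a)^t/t!=m\,d^{\varepsilon+o(1)}.$$

By Markov's inequality, there is a deterministic $R=m\,d^{\varepsilon+o(1)}$ for which the following holds w.h.p.

**(G2)** $|P(X)|\le R$ and $|P(Y)|\le R$.

### Step 4: Small subsets of $X$ and $Y$ span few edges

We show that the following holds with probability at least $1/2-o(1)$.

**(G3)** $e(X',Y')\le2\delta^{3/2}jm$ for all $X'\subseteq X$ and $Y'\subseteq Y$ with $|X'|,|Y'|\le\delta m$.

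*(a) Sampling common neighbors.* Define a matrix on $U\times U$ by $M_{uu'}=c(u,u')$ for $u\ne u'$ and $M_{uu}=0$. Write $M(S,S')$ for the sum of its entries over $S\times S'$. Put $\theta=\pi^2|W|$, so that $\theta|U|=D\bar D=d^{2-o(1)}$.

By (5), $\sum_w\big|\deg_S(w)-\pi|S|\big|=o(D|W|)$ for every $S\subseteq U$. Hence

$$M(S,S')\le\sum_w\deg_S(w)\deg_{S'}(w)\le\theta|S||S'|+o(\theta|U|^2).$$

By (6) and $N\ge d^4$, each row and column of $M-\theta\mathbf 1\mathbf 1^\top$ has Euclidean norm at most $d^{1+o(1)}$.

Put $s=\Delta^{-1/2}$ and $r=s\rho$. Let $Q_1,Q_2$ be independent $r$-random subsets of $U$, and set

$$R_1=\max_{S\subseteq Q_1,\ S'\subseteq Q_2}\big(M(S,S')-\theta|S||S'|\big).$$

Apply Lemma G.2 with $\phi(y)=\max(y,0)$, first to the rows of $M-\theta\mathbf 1\mathbf 1^\top$ and then to the columns of the sampled matrix. Since $r=d^{-1-\varepsilon/2+o(1)}$ and $r|U|=sm$, this gives

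$$\mathbb ER_1\le o(\theta r^2|U|^2)+r^{3/2}|U|d^{1+o(1)}=o(\theta s^2m^2). \tag{8}$$

*(b) Passing to open stars.* Realize $X$ as $Q_0\cup Q_1\cup Q_2$, where $Q_0$ is an independent $\rho_0$-random set and $(1-\rho_0)(1-r)^2=1-\rho$. Then $1-2s\le\rho_0/\rho\le1$.

A *flag* is a star $(w,J)$ with an ordered pair of distinct marked leaves $u,u'$. Its *support* is $J\setminus\{u,u'\}$. It is *active* if $u\in Q_1$, $u'\in Q_2$, its support lies in $Q_0$, and its own independent coin, of success probability $q=\Delta^{-1/4}$, succeeds.

Given $X$, each flag of an open star is active with probability $p=qs^2(\rho_0/\rho)^{j-2}$. So the expected number of active flags is

$$n_*=p\,j(j-1)\Delta m=(1+o(1))j^2\Delta^{-1/4}m.$$

If two flags have intersecting supports and only one common leaf, their four marked leaves are distinct. By (7), the expected number of ordered pairs of distinct active flags with intersecting supports is therefore at most

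$$j^4q^2(s^4n_1+s^2n_2)\le\Delta^{-1/2}m\,d^{o(1)}=o(n_*). \tag{9}$$

Now condition on $Q_1,Q_2$, and fix $S\subseteq Q_1$ and $S'\subseteq Q_2$. The expected number of active flags with $(u,u')\in S\times S'$ is $gM(S,S')$, where $g=q\binom{D-2}{j-2}\rho_0^{j-2}$. Note that

$$n_*=gr^2|W|D(D-1)=(1+o(1))g\theta s^2m^2.$$

Let $I(S,S')$ be the largest number of these active flags having pairwise disjoint supports. Then $2^{I(S,S')}$ is at most the number of subfamilies of them with disjoint supports. Flags with disjoint supports are active independently, so

$$\mathbb E\big[2^{I(S,S')}\mid Q_1,Q_2\big]\le\sum_{l\ge0}\frac{(gM(S,S'))^l}{l!}=\mathrm e^{gM(S,S')}.$$

Put $R_2=\max_{S,S'}\big(I(S,S')\ln2-gM(S,S')\big)\ge0$. There are $2^{|Q_1|+|Q_2|}$ pairs $(S,S')$, so Jensen's inequality gives $\mathbb E[R_2\mid Q_1,Q_2]\le(|Q_1|+|Q_2|)\ln2$. Hence $\mathbb ER_2\le2sm=o(n_*)$. Together with (8), this yields, simultaneously for all $S,S'$,

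$$I(S,S')\le2g\theta|S||S'|+2(gR_1+R_2),\qquad\mathbb E[gR_1+R_2]=o(n_*). \tag{10}$$

Let $X^*$, chosen as a function of $X$ alone, maximize

$$\Phi(X')=\sum_{(w,J)\text{ open}}|J\cap X'|\,(|J\cap X'|-1)$$

over $X'\subseteq X$ with $|X'|\le\delta m$. Then $p\,\mathbb E\Phi(X^*)$ is the expected number of active flags with both marked leaves in $X^*$.

Given $X$, the mean of $|X^*\cap Q_1||X^*\cap Q_2|$ is at most $(s\delta m)^2+s\delta m$, and $sm\to\infty$. By (9) and (10),

$$p\,\mathbb E\Phi(X^*)\le\mathbb EI(X^*\cap Q_1,X^*\cap Q_2)+o(n_*)\le(2\delta^2+o(1))n_*.$$

That is, $\mathbb E\Phi(X^*)\le(2\delta^2+o(1))j^2\Delta m$.

*(c) Passing to selected stars.* Given $X$, apply Lemma G.2 to the indicator vectors of the leaf sets of the open stars. Use sampling probability $1/\Delta$ and $\phi(y)=y(y-1)/(2j)$ on $[0,j]$, extended by constants. By Cauchy–Schwarz, the last term in that lemma has mean at most $2\sqrt j\,m$. The expected number of selected stars is $m$, so

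$$\mathbb E\max_{X'\subseteq X,\ |X'|\le\delta m}\ \sum_{(w,J)\text{ selected}}|J\cap X'|^2\le\frac{\mathbb E\Phi(X^*)}\Delta+4j^{3/2}m+jm\le(2\delta^2+o(1))j^2m.$$

With probability at least $1/2-o(1)$, this maximum is at most $4\delta^2j^2m$. Cauchy–Schwarz over the stars centered in $Y'$ then gives (G3).

### Step 5: Closing a cycle

Call a pair $(X,Y)$ of subsets of $U$ and $W$ *good* if it satisfies (G1)–(G3). The random pair is good with probability at least $1/3$. Any particular outcome has probability at most $\rho^{|X|}\Delta^{-|Y|}$, because each $w\in Y$ has exactly one open star and that star must be selected. Hence there are at least $d^{(1+\varepsilon-o(1))m}$ good pairs.

Form an auxiliary bipartite graph whose edges are the good pairs and whose vertices are the sets occurring in them. Let $\mathsf H$ be its adjacency matrix. The estimate $\sum_{i\le y}\binom xi\le(\mathrm ex/y)^y$ gives three facts.

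- The graph has $n\le d^{(1+o(1))m}$ vertices. So the largest eigenvalue $\lambda$ of $\mathsf H$, being at least the average degree, is at least $d^{(\varepsilon-o(1))m}$.
- Each vertex $Z$ has at most $d^{(\varepsilon+o(1))m}$ neighbors. Indeed, a neighbor consists of at most $(1+\eta)m$ elements of $P(Z)$ and at most $\eta m$ other elements.
- For any vertices $Z,Z'$, at most $d^{(\varepsilon-\varepsilon\delta/8+o(1))m}$ neighbors of $Z$ share $\delta m/8$ or more elements with $Z'$. Indeed, there are at most $2^{2m}$ choices for the shared part, and at most $(1+\eta-\delta/8)m$ elements remain to be chosen as before.

Obtain $\mathsf C$ from $\mathsf H^2$ by keeping only the entries $(Z,Z')$ with $|Z\cap Z'|\ge\delta m/8$. This matrix is symmetric and nonnegative, and its row sums give $\|\mathsf C\|\le d^{(2\varepsilon-\varepsilon\delta/8+o(1))m}$.

Let $\ell=\lceil16/(\varepsilon\delta)\rceil$. There are $\operatorname{tr}\mathsf H^{2\ell}$ closed walks $(Z_i)_{i\in\mathbb Z/2\ell\mathbb Z}$. Since $\mathsf H^{2\ell-2}$ is positive semidefinite, the number of them with $|Z_i\cap Z_{i+2}|\ge\delta m/8$ for some $i$ is at most

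$$2\ell\operatorname{tr}(\mathsf H^{2\ell-2}\mathsf C)\le2\ell\|\mathsf C\|\operatorname{tr}\mathsf H^{2\ell-2}\le2\ell\|\mathsf C\|\,n^{1/\ell}\lambda^{-2}\operatorname{tr}\mathsf H^{2\ell}.$$

The last step uses Hölder's inequality and $\operatorname{tr}\mathsf H^{2\ell}\ge\lambda^{2\ell}$. The factor multiplying the trace is at most $d^{-(\varepsilon\delta/16-o(1))m}<1$. So some closed walk has $|Z_i\cap Z_{i+2}|<\delta m/8$ for every $i$.

### Step 6: Removing the overlaps

Treat the sets $Z_i$ as separate layers: deleting a vertex from one layer does not delete it from another. First delete from $Z_i$ every vertex that lies in $Z_{i-2}\cup Z_{i+2}$ or outside $P(Z_{i-1})\cap P(Z_{i+1})$. Each layer loses at most $(\delta/4+2\eta)m$ vertices. Then repeatedly delete any vertex having at least $\varepsilon j$ deleted neighbors, summed over its two adjacent layers.

Suppose that some layer eventually loses $\lfloor\delta m\rfloor$ vertices, and stop at the first such moment. The deleted vertices of that layer send at least $(3/4-o(1))\delta m\cdot\varepsilon j$ edges to the deleted parts of the two adjacent layers. By (G3), this number is at most $4\delta^{3/2}jm=\varepsilon\delta jm/2$, a contradiction.

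Thus every layer has survivors. A survivor in $Z_i$ has at least $2t-\varepsilon j$ neighbors among the survivors of $Z_{i-1}$ and $Z_{i+1}$, and these two sets of survivors are disjoint. The union of all survivors therefore has minimum degree at least

$$(2-\varepsilon-o(1))(1-\varepsilon)h\ge(2-3\varepsilon)h.$$

Its size is at most $4\ell m\le36\ell bN/(\Lambda d)\le bN/d$. This is the subgraph that was assumed not to exist. ∎

## Appendix E: Proof of Theorem IV.1

Put $c=1-\beta_0$, $K=256\beta/c^2$ and $r=d-F-1$. Then

$$\ln(3d/K)=(1+o(1))\ln F,\qquad\tfrac r2\ln\big(r/(3K)\big)=(1+\varepsilon/2+o(1))\ln F,$$

so (11) holds. By Lemma G.1, we can choose edge-disjoint matchings whose union satisfies statement 3 and has all nontrivial eigenvalues at most $2\sqrt d$ in modulus.

Let $\mathcal A$ be the set of removed agents. Split the other agents into nonempty sets $S,S'$ with $|S|\le|S'|$. We claim that at least $|S|$ surviving links join $S$ to $S'$.

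If $|S|\le KN/d$, there are at least $(d-F)|S|-2e(S)\ge|S|$ such links.

If $|S|>KN/d$, the expander mixing lemma [17] and $|S'|\ge cN/2$ give

$$\begin{aligned}e(S,S')&=d|S|-2e(S)-e(S,\mathcal A)\\&\ge\frac{d|S||S'|}N-2\sqrt d\,|S|-2\sqrt{d|S|\beta N}\ \ge\ \Big(\frac{3cd}8-2\sqrt d\Big)|S|.\end{aligned}$$

At most $cF|S|/4$ of these links are removed, which proves the claim for large $F$.

Cheeger's inequality [18] states that a graph with edge expansion $\iota$ and maximum degree at most $d$ has algebraic connectivity at least $\iota^2/(2d)$. Here $\iota\ge1$. The average Laplacian over any window of length $T$ is $1/d$ times the Laplacian of the remaining overlay, and the result follows. ∎

## Appendix F: Proof of Corollary IV.2

The mean velocity decays as $\mathrm e^{-\gamma t}$, so we may restrict to $\boldsymbol p,\boldsymbol v\perp\mathbf 1$. The remaining Laplacian $\bar{\mathsf L}(t)$ is that of a matching, so $\|\bar{\mathsf L}(t)\|\le2$. The standard energy $V=\|\gamma\boldsymbol p+\boldsymbol v\|^2+\|\boldsymbol v\|^2$ satisfies

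$$\begin{aligned}\tfrac12\dot V&=-\gamma\alpha\,\boldsymbol p^\top\bar{\mathsf L}\boldsymbol p-2\alpha\,\boldsymbol v^\top\bar{\mathsf L}\boldsymbol p-\gamma\|\boldsymbol v\|^2\\&\le-(\gamma-\sqrt{2\alpha})\big(\alpha\,\boldsymbol p^\top\bar{\mathsf L}\boldsymbol p+\|\boldsymbol v\|^2\big).\end{aligned}$$

If $V$ is constant over a period, then $\boldsymbol v=0$ and $\boldsymbol p$ is constant, and (1) forces $\boldsymbol p=0$. The linear period map is therefore a strict contraction in the norm $\sqrt V$. ∎

## Appendix G: Auxiliary Results

Both lemmas use standard arguments.

**Lemma G.1 (Random matchings).** Fix $d\ge3$. Let $G$ be the union of $d$ independent uniformly random perfect matchings on $N$ vertices, where $N\to\infty$ through even values.

1. The probability that the matchings are edge-disjoint is bounded away from zero.
2. W.h.p., all adjacency eigenvalues except the largest have modulus at most $2\sqrt{d-1}+o(1)$.
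3. Let $r\ge4$ and $0<K\le d/20$ satisfy
$$(3d/K)(3K/r)^{r/2}\le1/2. \tag{11}$$
Then w.h.p. $e(S)<r|S|/2$ for every nonempty $S$ with $|S|\le KN/d$.
4. If $d$ is large, then w.h.p. any two disjoint sets of at least $5N\ln d/d$ vertices are joined by an edge.

*Proof.* For statement 1 see [19]. Statement 2 is Friedman's theorem [20].

For statement 3, let $|S|=s$ and $x=sd/(KN)\le1$. Any $y$ specified pairs inside $S$, each assigned to a specified matching, all occur with probability at most $(N-s)^{-y}$. Taking $y=\lceil rs/2\rceil$ gives $\Pr(e(S)\ge rs/2)\le(3Kx/r)^{rs/2}$. There are at most $(3d/(Kx))^s$ sets of size $s$. By (11), the total failure probability is at most

$$\sum_s(x/2)^s\le\frac d{KN}\sum_ss\,2^{-s}\to0.$$

For statement 4, fix two disjoint sets of size $s=\lceil5N\ln d/d\rceil$. Exposing the partners of the first set one at a time shows that a matching has no edge between the sets with probability at most $(1-s/N)^{s/2}$. The union bound gives $(\mathrm eN/s)^{2s}\mathrm e^{-ds^2/(2N)}\to0$. ∎

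**Lemma G.2 (Sampling; cf. [13]).** Let $v_1,\dots,v_n\in\mathbb R^k$, let $\mathcal X\subseteq\{0,1\}^k$ be nonempty, and let $\phi$ be $1$-Lipschitz with $\phi(0)=0$. If $\zeta_1,\dots,\zeta_n$ are independent Bernoulli variables of mean $q$, then

$$\mathbb E\max_{x\in\mathcal X}\sum_i\zeta_i\phi(v_i^\top x)\le q\max_{x\in\mathcal X}\sum_i\phi(v_i^\top x)+2\sum_{u=1}^k\Big(q\sum_iv_{iu}^2\Big)^{1/2}.$$

*Proof.* Let $\chi_i$ be independent uniform signs. Symmetrization and the contraction inequality [21, Thm. 4.12 and its proof] give

$$\mathbb E\max_x\sum_i(\zeta_i-q)\phi(v_i^\top x)\le2\,\mathbb E\max_x\sum_i\chi_i\zeta_iv_i^\top x\le2\sum_u\mathbb E\Big|\sum_i\chi_i\zeta_iv_{iu}\Big|.$$

Bound each term by the square root of its second moment. ∎

## References

[1] R. Bahrami and H. Jafarnejadsani, "Distributed detection of adversarial attacks for resilient cooperation of multi-robot systems with intermittent communication," arXiv:2410.04547, 2024.

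[2] H. J. LeBlanc, H. Zhang, X. Koutsoukos, and S. Sundaram, "Resilient asymptotic consensus in robust networks," *IEEE J. Sel. Areas Commun.*, vol. 31, 2013.

[3] H. Zhang, E. Fata, and S. Sundaram, "A notion of robustness in complex networks," *IEEE Trans. Control Netw. Syst.*, vol. 2, 2015.

[4] L. Yuan and H. Ishii, "Secure consensus with distributed detection via two-hop communication," *Automatica*, vol. 131, 2021.

[5] H. Lee and D. Panagou, "Construction of the sparsest maximally $r$-robust graphs," arXiv:2409.19465, 2024.

[6] F. Harary, "The maximum connectivity of a graph," *Proc. Natl. Acad. Sci. USA*, vol. 48, 1962.

[7] S. Ben-Shimon, M. Krivelevich, and B. Sudakov, "Local resilience and Hamiltonicity Maker–Breaker games in random regular graphs," arXiv:0911.4351, 2009.

[8] T. Nguyen, A. Scott, and P. Seymour, "On a problem of El-Zahar and Erdős," arXiv:2303.13449, 2023.

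[9] O. Janzer, B. Sudakov, and I. Tomon, "Small subgraphs with large average degree," arXiv:2207.02170, 2022.

[10] Z. Hunter, B. Janzer, O. Janzer, and B. Sudakov, "Small subgraphs of large minimum degree," arXiv:2610.26763, 2026.

[11] M. Fiedler, "Algebraic connectivity of graphs," *Czechoslovak Math. J.*, vol. 23, 1973.

[12] O. Janzer, "Rainbow Turán number of even cycles, repeated patterns and blow-ups of cycles," *Israel J. Math.*, vol. 253, 2023.

[13] M. Rudelson and R. Vershynin, "Sampling from large matrices: An approach through geometric functional analysis," *J. ACM*, vol. 54, 2007.

[14] P. Erdős and P. Tetali, "Representations of integers as the sum of $k$ terms," *Random Structures Algorithms*, vol. 1, 1990.

[15] M. Stiebitz, "Decomposing graphs under degree constraints," *J. Graph Theory*, vol. 23, 1996.

[16] A. Nilli, "On the second eigenvalue of a graph," *Discrete Math.*, vol. 91, 1991.

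[17] N. Alon and F. R. K. Chung, "Explicit construction of linear sized tolerant networks," *Discrete Math.*, vol. 72, 1988.

[18] B. Mohar, "Isoperimetric numbers of graphs," *J. Combin. Theory Ser. B*, vol. 47, 1989.

[19] N. C. Wormald, "Models of random regular graphs," in *Surveys in Combinatorics*, Cambridge Univ. Press, 1999.

[20] J. Friedman, "A proof of Alon's second eigenvalue conjecture and related problems," *Mem. Amer. Math. Soc.*, vol. 195, 2008.

[21] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.
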